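\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\allowdisplaybreaks

\title[The Radon hypothesis for infinite dimensional Neural Networks]{The Radon hypothesis in $L^p$ approximation by infinite dimensional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathfrak X}
\newcommand{\cc}{\mathfrak c}
\newcommand{\NN}{\mathfrak N}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\dist}{dist}

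\keywords{Neural networks, global universal approximation, Radon measure, real-valued measurable cardinal, depth separation}

\begin{document}

\begin{abstract}
Galimberti proved that networks with one hidden layer and a bounded separating Borel activation $\sigma:\X\to\X$ are dense in $L^p(\mu)$, $1\le p<\infty$, for every Radon probability measure $\mu$ on a Fr\'echet space $\X$. We study how far the word ``Radon'' can be removed. Non-Radon Borel probability measures on Fr\'echet spaces exist exactly when there is a real-valued measurable cardinal, and we show that the theorem fails for Borel measures on every space that carries one. On Banach spaces containing $\ell^1(\dens\X)$, such as $L^\infty[0,1]$ and $BV[0,1]$, one special Lipschitz activation repairs it. In general no activation does. If there is a real-valued measurable cardinal, then there is a Banach space on which, for every Borel activation, some Lipschitz function is a fair sign independent of all these networks under some Borel probability measure. If Lebesgue measure extends to all subsets of $[0,1]$, the space can be taken uniformly convex and such that two hidden layers are universal. It is consistent, relative to a measurable cardinal, that the $\ell^1$ condition is also necessary among all Banach spaces of a certain density.
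\end{abstract}
\maketitle

\section{Introduction}

By a theorem of Hornik \cite{Hornik}, networks with one hidden layer and a continuous, bounded, nonconstant activation are dense in $L^p(\mu)$, $1\le p<\infty$, for every finite Borel measure $\mu$ on $\R^n$. Benth, Detering and Galimberti \cite{BDG} introduced the following version of these networks on a real Fr\'echet space $\X$. The \emph{activation function} is a map $\sigma:\X\to\X$, which we always take to be Borel. A functional $\ell\in\X'$, an operator $A\in\mathcal L(\X)$ and a vector $b\in\X$ determine the \emph{neuron}
\[
\mathcal N_{\ell,A,b}(x)=\langle\ell,\sigma(Ax+b)\rangle,\qquad x\in\X,
\]
and $\NN(\sigma)$ is the linear span of all neurons. Call $\sigma$ \emph{admissible} if it has bounded range and the separating property of \cite{BDG}, a sigmoid condition recalled in Section~\ref{sec:cyl}. Galimberti \cite[Theorem 2.2]{Gal} proved that for admissible $\sigma$ the space $\NN(\sigma)$ is dense in $L^p(\mu)$ for every \emph{Radon} probability measure $\mu$ and every $1\le p<\infty$.

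That theorem does not assume $\X$ to be separable, but a Radon measure always lives on a separable subspace. We ask whether it holds, as Hornik's does, for all Borel measures. Let us call $\sigma$ \emph{Borel-universal} if $\NN(\sigma)\cap L^p(\mu)$ is dense in $L^p(\mu)$ for every Borel probability measure $\mu$ on $\X$ and every $1\le p<\infty$. There are two questions: is every admissible activation Borel-universal, and if not, is at least one activation Borel-universal? The second is peculiar to this architecture. Since $\sigma$ acts on the whole of $\X$, a neuron need not be a function of countably many linear measurements. In fact any given bounded Borel function is a neuron for some $\sigma$.

Both questions involve set theory. By a theorem of Marczewski and Sikorski \cite{MS}, every Borel probability measure on $\X$ is Radon unless there is a real-valued measurable cardinal $\kappa\le\dens\X$, where $\dens\X$ is the least size of a dense subset. The existence of such a cardinal is not provable in ZFC, and every counterexample has to assume it. Our main result, Theorem~\ref{thm:main}, shows that nothing more has to be assumed:
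\begin{quote}
\emph{Every nonzero Banach space has a Borel-universal activation function if and only if there is no real-valued measurable cardinal.}
\end{quote}
So, even with a free choice of the activation, the Radon hypothesis can be dropped on all Banach spaces only if it holds automatically on all of them. In more detail, we prove the following.
\begin{enumerate}
\item On a given Fr\'echet space, every admissible activation is Borel-universal if and only if every Borel probability measure is Radon (Theorem~\ref{thm:cyl}).
\item If a Banach space $\X$ contains $\ell^1(\dens\X)$, then some admissible Lipschitz activation is Borel-universal, and single neurons suffice (Theorem~\ref{thm:l1}).
\item If Lebesgue measure has a countably additive extension to all subsets of $[0,1]$, then there is a uniformly convex space with no Borel-universal activation. On the same space, two hidden layers with one Lipschitz activation are dense in $L^p(\mu)$ for all Borel probability measures $\mu$ (Theorem~\ref{thm:uc}).
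\item Under a hypothesis (S) on a cardinal $\kappa$, which holds in one of Solovay's random real models, a Banach space of density $\kappa$ has a Borel-universal activation if and only if it contains $\ell^1(\kappa)$. In particular, the Hilbert space $\ell^2(\kappa)$ then has none (Theorem~\ref{thm:converse}).
\end{enumerate}
The lower bounds behind these statements are the largest possible: for a Lipschitz target, no network does better than the zero function.

{\bf Related literature:} Density of $\NN(\sigma)$ for uniform convergence on compact sets was proved in \cite{BDG}, and Bilokopytov and Xanthos \cite{BX} showed that for continuous $\sigma$ it holds exactly when $\sigma$ is not a polynomial. The $L^p$ results of \cite{BG,Gal} concern Radon measures. Arandjelovi\'c and Schmock \cite[Theorem 2.16]{AS} treat scalar sigmoids and arbitrary finite measures. On a locally convex space, with linear features, they work on the sigma-algebra generated by the continuous functionals, and Theorem~\ref{thm:cyl} tells exactly for which Fr\'echet spaces it can be replaced by the Borel sigma-algebra. For the comparison of these sigma-algebras without reference to a measure, see \cite{APR}.

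Real-valued measurable cardinals also appear in the work of Hanneke, Kontorovich, Sabato and Weiss \cite{HKSW}, who showed that universally consistent learning is possible on a metric space exactly when all its Borel probability measures live on separable sets. Their obstruction concerns learning from samples. Ours concerns expressive power and, by (2) and (4), depends on the linear geometry of the space.

Several of our tools are borrowed. Section~\ref{sec:cyl} rests on the classical failure of Fubini's theorem for a well-ordering, and Lemma~\ref{lem:bumps} is Stone's construction \cite{Stone}. Kunen \cite{Kunen} showed that rectangles do not generate all subsets of the square of a real-valued measurable cardinal. Lemma~\ref{lem:sign} is a form of this fact which draws on the Gitik--Shelah theorem \cite{GS1,GS2}. The problem it addresses is close to that of universal functions $F(h(x),k(y))$ in \cite{LMSW}. The spaces in Section~\ref{sec:spaces} are built in the tradition of nonseparable spaces with few operators \cite{SS,Wark}. The first uses Figiel's device of mixing exponents \cite{Figiel}. The second uses an almost disjoint family, as in \cite{KL}, and a diagonalization in the style of Shelah's black boxes. Lemma~\ref{lem:compact} combines arguments of Rosenthal \cite{Rosenthal} and Fremlin \cite{Fre75} in a way familiar from Pettis integration \cite{Talagrand}, and we claim no novelty for it.

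{\bf Outline} Section~\ref{sec:cyl} answers the first question, and Section~\ref{sec:pos} contains the positive results. Section~\ref{sec:abstract} gives a criterion which excludes all activations at once. Section~\ref{sec:spaces} constructs the two spaces needed for the main theorem, and Section~\ref{sec:converse} proves the converse (4). Section~\ref{sec:qp} treats the quasi-Polish spaces of \cite{Gal}, where a counterexample exists in ZFC. Section~\ref{sec:ex} applies the results to classical function spaces. The results we quote are stated in the Appendix.

\section{A lower bound for cylindrical networks}\label{sec:cyl}

All spaces are real and nonzero, $\cc=2^{\aleph_0}$, and $\Sigma(\mathcal C)$ is the sigma-algebra generated by a family $\mathcal C$ of functions. An activation $\sigma$ has the \emph{separating property} if there are $\psi\in\X'\setminus\{0\}$ and $u_+,u_-,u_0\in\X$ with the following properties. First, $\sigma(tx)$ tends to $u_+$, $u_-$ or $u_0$ as $t\to\infty$, according as $\psi(x)$ is positive, negative or zero. Second, one of $u_+,u_-$ lies outside the span of the other two vectors. The basic admissible example is
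\begin{equation}\label{eq:ridge}
\sigma(x)=\theta(\psi(x))\,u,\qquad \theta(t)=\min(1,t_+),\quad u\ne0 .
\end{equation}

Our lower bounds take the following form.

\begin{definition}
Let $\mathcal C$ be a family of real Borel functions on $\X$. Let $\mu$ be a Borel probability measure on $\X$, and let $f:\X\to[-1,1]$ be Lipschitz for some continuous seminorm. The pair $(\mu,f)$ \emph{defeats} $\mathcal C$ if $\abs f=1$ $\mu$-a.e.\ and $\int_Bf\,d\mu=0$ for all $B\in\Sigma(\mathcal C)$.
\end{definition}

In this case $f$ is a fair sign independent of $\Sigma(\mathcal C)$. Hence, for every $\Sigma(\mathcal C)$-measurable $g$ and every $1\le p<\infty$,
\begin{equation}\label{eq:lower}
\int\abs{f-g}^p d\mu=\int\frac{\abs{1-g}^p+\abs{1+g}^p}{2}\,d\mu\ \ge\ 1=\int\abs f^pd\mu .
\end{equation}
We will often use that a $\{\pm1\}$-valued function on a set which is $1$-separated for a seminorm extends to a $2$-Lipschitz function $\X\to[-1,1]$, by McShane's formula and truncation.

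An uncountable cardinal $\kappa$ is \emph{real-valued measurable} if there is a probability measure $\nu$, defined on all subsets of $\kappa$, for which singletons are null and unions of fewer than $\kappa$ null sets are null. We call $\nu$ a \emph{witness}. If some witness is $\{0,1\}$-valued, $\kappa$ is \emph{measurable}, and if some witness is atomless, $\kappa$ is \emph{atomlessly measurable}. Given a witness $\nu$, put
\[
\pi(E)=\int_\kappa\nu(E_\alpha)\,\nu(d\alpha),\qquad E\subset\kappa^2,\quad E_\alpha=\{\beta:(\alpha,\beta)\in E\}.
\]
This is a probability measure on all subsets of $\kappa^2$, and unions of fewer than $\kappa$ $\pi$-null sets are $\pi$-null. Proper initial segments of $\kappa$ are $\nu$-null, so $\pi$ is concentrated on $\Delta=\{(\alpha,\beta):\alpha<\beta\}$.

\begin{lemma}\label{lem:riesz}
Let $\kappa$ be real-valued measurable and let $\X$ be a Fr\'echet space with $\dens\X\ge\kappa$. There are a continuous seminorm $q$ and vectors $(x_\alpha)_{\alpha<\kappa}$ such that the points
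\begin{equation}\label{eq:z}
z(\alpha,\beta)=x_\beta-x_\alpha
\end{equation}
with $\alpha\neq\beta$ are at mutual $q$-distance at least $1$. If $\X$ is a Banach space, $q$ can be its norm.
\end{lemma}

\begin{proof}
Take an increasing sequence of seminorms defining the topology. Since $\kappa$ is regular and uncountable, for one of them, say $q$, no set of size less than $\kappa$ is $q$-dense. Then the span of fewer than $\kappa$ vectors is not $q$-dense either. Choose $x_\alpha$ recursively at $q$-distance at least $1$ from $\Span\{x_\xi:\xi<\alpha\}$. By looking at the largest index we see that $q\ge1$ on every nontrivial integer combination of the $x_\alpha$.
\end{proof}

\begin{theorem}\label{thm:cyl}
For a Fr\'echet space $\X$ the following are equivalent.
\begin{enumerate}
\item[(i)] Every admissible activation on $\X$ is Borel-universal.
\item[(ii)] Every Borel probability measure on $\X$ is Radon.
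\item[(iii)] There is no real-valued measurable cardinal $\kappa\le\dens\X$.
\end{enumerate}
If these conditions fail, then some pair $(\mu,f)$ defeats $\X'$.
\end{theorem}

\begin{proof}
The implication (iii)$\Rightarrow$(ii) is Theorem~\ref{app:MS}, and (ii)$\Rightarrow$(i) is \cite[Theorem 2.2]{Gal}. Suppose that (iii) fails. Take $z$ from Lemma~\ref{lem:riesz} and let $\mu_\pm$ be the image of $\pi$ under $\pm z$. For $\gamma\in\X'$,
\[
\int e^{i\gamma}\,d\mu_+=\abs{\int_\kappa e^{i\gamma(x_\alpha)}\,\nu(d\alpha)}^2=\int e^{i\gamma}\,d\mu_- .
\]
Thus $\mu_+=\mu_-$ on $\Sigma(\X')$ by Lemma~\ref{app:measure}(a). On the other hand, $\mu_+$ and $\mu_-$ are concentrated on the disjoint sets $z(\Delta)$ and $-z(\Delta)$, whose union is $1$-separated. Choose a Lipschitz $f:\X\to[-1,1]$ equal to $\pm1$ on $\pm z(\Delta)$, and set $\mu=(\mu_++\mu_-)/2$. For $B\in\Sigma(\X')$ we get $2\int_Bf\,d\mu=\mu_+(B)-\mu_-(B)=0$, so $(\mu,f)$ defeats $\X'$. All neurons of the activation \eqref{eq:ridge} are $\Sigma(\X')$-measurable, and (i) fails by \eqref{eq:lower}.
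\end{proof}

\begin{remark}
The last assertion covers every model which applies a Borel function to countably many continuous linear measurements of the input, whatever its depth. It says nothing about activations such as $x\mapsto\min(1,\norm x)u$.
\end{remark}

\section{Approximation results for arbitrary Borel measures}\label{sec:pos}

In this section $\X$ is a Banach space and $\lambda=\dens\X$. No set-theoretic assumption is made.

\begin{lemma}\label{lem:bumps}
There are functions $\phi_{n,i}:\X\to[0,1]$, $n\in\N$, $i<\lambda$, with the following properties.
\begin{enumerate}
\item[(a)] For fixed $n$, they have a common Lipschitz constant $L_n\ge1$, they vanish at $0$ and outside a common bounded set, and at each point at most one of them is nonzero.
\item[(b)] If $\mu$ is a Borel probability measure with $\mu(\{0\})=0$ and $1\le p<\infty$, then the functions $\sum_ic_i\phi_{n,i}$, with $n\in\N$ and $c\in\ell^\infty(\lambda)$, are dense in $L^p(\mu)$.
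\end{enumerate}
\end{lemma}

\begin{proof}
Let $(y_i)_{i<\lambda}$ be dense, and let $n$ enumerate the pairs $(k,m)$ of positive integers. Put
\[
C_{n,i}=\Big\{x:\ \tfrac1m\le\norm x\le m,\quad\norm{x-y_i}\le\tfrac1k-\tfrac1m,\quad\norm{x-y_j}\ge\tfrac1k\text{ for all }j<i\Big\}.
\]
For fixed $n$ these closed sets are at mutual distance at least $1/m$, so their union $C_n$ is closed. For fixed $k$ the sets $C_{(k,m)}$ increase to $\X\setminus\{0\}$: given $x\neq0$, take the least $i$ with $\norm{x-y_i}<1/k$. Let $\phi_{n,i}=(1-2m\dist(\cdot,C_{n,i}))_+$, with $\phi_{n,i}=0$ if $C_{n,i}$ is empty. Then (a) holds.

Finite Borel measures on a metric space are inner regular with respect to closed sets, so bounded Lipschitz functions are dense in $L^p(\mu)$. If $f$ is bounded and $L$-Lipschitz, then $g=\sum_if(y_i)\phi_{n,i}$ satisfies $\abs g\le\sup\abs f$ everywhere and $\abs{f-g}\le L/k$ on $C_n$. Letting $m\to\infty$ and then $k\to\infty$ gives (b).
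\end{proof}

Given unit vectors $v_{n,i}$, we set
\[
\Phi(x)=\sum_nw_n\sum_{i<\lambda}\phi_{n,i}(x)\,v_{n,i},\qquad w_n=2^{-n}/L_n .
\]
By (a), the $n$-th inner sum is bounded by $1$ and is $2L_n$-Lipschitz. Hence $\Phi$ is bounded and Lipschitz, $\Phi(0)=0$, and $\Phi(x)\to0$ as $\norm x\to\infty$.

\begin{theorem}\label{thm:l1}
Suppose that the Banach space $\X$ contains an isomorphic copy of $\ell^1(\dens\X)$. Then there is an admissible Lipschitz activation whose single neurons are dense in $L^p(\mu)$, for every Borel probability measure $\mu$ and every $1\le p<\infty$.
\end{theorem}

\begin{proof}
List a family of unit vectors equivalent to the basis of $\ell^1(\lambda)$ as $u$ and $v_{n,i}$. Fix $\psi\in\X'\setminus\{0\}$ and put $\sigma(x)=\theta(\psi(x))u+\Phi(x)$. This map is bounded, Lipschitz and separating, with $u_+=u$ and $u_0=u_-=0$. Given $n$ and $c\in\ell^\infty(\lambda)$, the Hahn--Banach theorem provides $\ell\in\X'$ with $\ell(v_{n,i})=c_i/w_n$ for all $i$ and with $\ell=0$ on the rest of the family. Then
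\[
\langle\ell,\sigma(x+b)\rangle=\sum_ic_i\phi_{n,i}(x+b).
\]
Choose $b$ with $\mu(\{-b\})=0$ and apply Lemma~\ref{lem:bumps}(b) to the image of $\mu$ under $x\mapsto x+b$.
\end{proof}

With a second hidden layer, an operator can store the coefficients $c_i$ instead of a functional. Unconditional bases are allowed to be uncountable.

\begin{proposition}\label{prop:two}
Let $\X$ be an infinite dimensional Banach space with an unconditional basis. There is an admissible Lipschitz activation $\sigma$ such that the functions
\[
x\mapsto\langle\ell,\sigma(B\sigma(x+b))\rangle,\qquad\ell\in\X',\ B\in\mathcal L(\X),\ b\in\X,
\]
span a dense subspace of $L^p(\mu)$, for every Borel probability measure $\mu$ and every $1\le p<\infty$.
\end{proposition}

\begin{proof}
List the normalized basis as $u$, $u'$ and $v_{n,i}$. With $\rho(s)=(1-\abs{s-1})_+$, put
\[
\sigma(x)=\theta(\psi(x))u+\rho(\norm x)u'+\Phi(x).
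\]
As before, $\sigma$ is admissible and Lipschitz. Given $n$ and $c\in[0,1]^\lambda$, let $B$ multiply each $v_{n,i}$ by $c_i/w_n$ and annihilate the other basis vectors. Then $\norm{B\sigma(x)}=\sum_ic_i\phi_{n,i}(x)\in[0,1]$. If $\ell$ is the coordinate functional of $u'$, this number equals $\langle\ell,\sigma(B\sigma(x))\rangle$. The set $[0,1]^\lambda$ spans $\ell^\infty(\lambda)$, and we conclude as in Theorem~\ref{thm:l1}.
\end{proof}

\section{An abstract non-approximation result}\label{sec:abstract}

Throughout this section $\kappa$ is atomlessly measurable and $\X$ is a Banach space. By Theorem~\ref{app:GS} we can fix a witness $\nu$, a cardinal
\begin{equation}\label{eq:tau}
\tau\ge\min(\kappa^{+\omega},2^\kappa)>\kappa,
\end{equation}
and independent fair signs $(r_i)_{i<\tau}$ on $(\kappa,\nu)$ such that every real function on $\kappa$ is a.e.\ equal to a Borel function of countably many $r_i$. For a family $\mathcal F$ of real functions on $\kappa^2$, let $\Sigma_{\mathcal F}$ be the sigma-algebra generated by $\mathcal F$, all rectangles $B\times C$ and all $\pi$-null sets. The restriction of $\pi$ to $\Sigma_{\mathcal F}$ is complete.

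There may be $2^\kappa$ neurons, so counting them is not enough. The plan is to show that the operators contribute only functions of one variable, and that everything else fits into a small family $\mathcal F$.

\begin{lemma}\label{lem:sign}
If $\abs{\mathcal F}<\tau$, there is $R:\kappa^2\to\{\pm1\}$ with $\int_ER\,d\pi=0$ for all $E\in\Sigma_{\mathcal F}$.
\end{lemma}

\begin{proof}
There are fewer than $\tau$ sections $F(\alpha,\cdot)$ with $F\in\mathcal F$ and $\alpha<\kappa$. Up to null sets, they are all measurable with respect to $(r_i)_{i\in J}$ for one set $J$ with $\abs J<\tau$. Choose distinct indices $i(\alpha)\notin J$, $\alpha<\kappa$, and put $R(\alpha,\beta)=r_{i(\alpha)}(\beta)$.

Let $E\in\Sigma_{\mathcal F}$. After a change on a null set, $E$ belongs to the sigma-algebra generated by $\mathcal F$ and countably many rectangles $B_n\times C_n$. Up to null sets, the $C_n$ are measurable with respect to $(r_i)_{i\in J'}$ for a countable $J'$, and so every section $E_\alpha$ is measurable with respect to $(r_i)_{i\in J\cup J'}$. For all but countably many $\alpha$ we have $i(\alpha)\notin J\cup J'$, and then $\int_{E_\alpha}r_{i(\alpha)}\,d\nu=0$. Now integrate in $\alpha$.
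\end{proof}

Let $\Omega$ be $(\kappa,\nu)$ or $(\kappa^2,\pi)$. A family $\mathcal G$ of maps $\Omega\to\X$ \emph{captures} a map $u:\Omega\to\X$ if there are $g_1,g_2,\ldots\in\mathcal G$ with $\inf_n\norm{u(\omega)-g_n(\omega)}=0$ for almost every $\omega$.

\begin{lemma}\label{lem:meas}
Let $\mathcal G$ be a family of maps $\kappa\to\X$, and let $\mathcal W$ be a family of maps from $\kappa^2$ to the Borel subsets of $\X$, both of size less than $\tau$. There is $\mathcal F$ with $\abs{\mathcal F}<\tau$ such that
\[
\{(\alpha,\beta):v(\beta)-u(\alpha)\in W(\alpha,\beta)\}\in\Sigma_{\mathcal F}
\]
whenever $W\in\mathcal W$ and $\mathcal G$ captures $u$ and $v$.
\end{lemma}

\begin{proof}
By Lemma~\ref{app:measure}(b) we can write
\[
W(\alpha,\beta)=\bigcup_{s\in\N^\N}\bigcap_nW_{s|n}(\alpha,\beta)
\]
with closed sets $W_t(\alpha,\beta)$ indexed by the finite sequences $t$ of integers. Put $d(x,C)=\min(1,\dist(x,C))$, with $d(x,\emptyset)=1$. Let $\mathcal F$ consist of the functions
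\[
(\alpha,\beta)\mapsto d\big(g'(\beta)-g(\alpha),W_t(\alpha,\beta)\big)
\]
for all $g,g'\in\mathcal G$, all $W\in\mathcal W$ and all $t$. Suppose that $(g_m)$ captures $u$ and $(g'_n)$ captures $v$. As $d(\cdot,C)$ is $1$-Lipschitz, for almost every $(\alpha,\beta)$ the number $d(v(\beta)-u(\alpha),W_t(\alpha,\beta))$ equals
\[
\inf_{m,n}\Big[d\big(g'_n(\beta)-g_m(\alpha),W_t(\alpha,\beta)\big)+\norm{u(\alpha)-g_m(\alpha)}+\norm{v(\beta)-g'_n(\beta)}\Big].
\]
The last two terms depend on one variable each, so this function is $\Sigma_{\mathcal F}$-measurable. Therefore
\[
E_t=\{(\alpha,\beta):v(\beta)-u(\alpha)\in W_t(\alpha,\beta)\}\in\Sigma_{\mathcal F}.
\]
The set in the statement is $\bigcup_s\bigcap_nE_{s|n}$, which lies in $\Sigma_{\mathcal F}$ by Lemma~\ref{app:measure}(c).
\end{proof}

\begin{proposition}\label{prop:abstract}
Let $(x_\alpha)_{\alpha<\kappa}\subset\X$ be such that the points \eqref{eq:z} with $\alpha<\beta$ are at mutual distance at least $1$, and let $\mu$ be the image of $\pi$ under $z$. Assume that $\dens\X'<\tau$, and that a family $\mathcal G$ of size less than $\tau$ captures all the maps $\alpha\mapsto Ax_\alpha+b$ with $A\in\mathcal L(\X)$ and $b\in\X$. Then for every Borel $\sigma:\X\to\X$ there is $f$ such that $(\mu,f)$ defeats $\NN(\sigma)$.
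\end{proposition}

\begin{proof}
Let $D'\subset\X'$ be norm dense with $\abs{D'}<\tau$. Apply Lemma~\ref{lem:meas} to $\mathcal G$ and to the constant maps with values $\{\ell\circ\sigma>c\}$, where $\ell\in D'$ and $c\in\Q$. Taking $u(\alpha)=Ax_\alpha$ and $v(\beta)=Ax_\beta+b$, we find that $\mathcal N_{\ell,A,b}\circ z$ is $\Sigma_{\mathcal F}$-measurable for all $A$, all $b$ and all $\ell\in D'$. By pointwise convergence the same holds for all $\ell\in\X'$. Take $R$ from Lemma~\ref{lem:sign} and a Lipschitz $f:\X\to[-1,1]$ with $f\circ z=R$ on $\Delta$. If $B\in\Sigma(\NN(\sigma))$, then $z^{-1}(B)\in\Sigma_{\mathcal F}$, and $\int_Bf\,d\mu=\int_{z^{-1}(B)}R\,d\pi=0$.
\end{proof}

\section{Spaces without a Borel-universal activation}\label{sec:spaces}

We construct one space for each kind of real-valued measurable cardinal. Both consist of functions on an index set and contain the indicators $e_t$ of its points. For an operator $A$ on such a space we write $m(s,t)=(Ae_t)(s)$. The \emph{blocks} of $A$ are the connected components of the graph which joins $s$ and $t$ whenever $m(s,t)\ne0$. In both spaces every vector will have countable support, and every functional will vanish on all but countably many $e_t$. Consequently all blocks will be countable.

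We begin with the atomless case. By Theorem~\ref{app:Ulam}, the hypothesis of the next theorem can be met if and only if Lebesgue measure extends to all subsets of $[0,1]$.

\begin{theorem}\label{thm:uc}
Let $\kappa$ be atomlessly measurable. There are a uniformly convex Banach space $\X$ with an unconditional basis of size $\kappa$, and a Borel probability measure $\mu$ concentrated on a bounded subset of $\X$, such that:
\begin{enumerate}
\item[(a)] for every Borel $\sigma:\X\to\X$ there is $f$ such that $(\mu,f)$ defeats $\NN(\sigma)$;
\item[(b)] for one admissible Lipschitz $\sigma$, the networks with two hidden layers in Proposition~\ref{prop:two} span a dense subspace of $L^p(\mu')$ for all Borel probability measures $\mu'$ and all $1\le p<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The space.} Since $\kappa\le\cc$, we can fix $T\subset[0,1]$ with $\abs T=\kappa$. Choose subsets $U_j\subset T$, $j\ge1$, such that $U_1=T$ and the trace on $T$ of every open interval with rational endpoints occurs infinitely often. Put $q_j=2+1/j$ and $\varepsilon_1=k_1=1$. For $j\ge2$ let $\varepsilon_j=2^{-j}/k_{j-1}$, and choose an integer $k_j>k_{j-1}$ with
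\[
\varepsilon_j^2k_j^{2/q_j}\ge j^2\Big(1+\sum_{i<j}\varepsilon_i^2k_j^{2/q_i}\Big).
\]
This is possible because $q_j<q_i$ for $i<j$. For $i>j$ we have $\varepsilon_i^2k_j^{2/q_i}\le4^{-i}$, and therefore
\begin{equation}\label{eq:gap}
\sum_{i\ne j}\varepsilon_i^2k_j^{2/q_i}\le j^{-2}\varepsilon_j^2k_j^{2/q_j},\qquad j\ge2 .
\end{equation}
Let $\X$ be the space of all $x\in\R^T$ with
\[
\norm x^2=\sum_j\varepsilon_j^2\norm{x1_{U_j}}_{\ell^{q_j}(T)}^2<\infty .
\]
It is isometric to a closed subspace of the $\ell^2$-sum of the spaces $\ell^{q_j}(T)$. By Clarkson's inequality these have a common modulus of convexity, so $\X$ is uniformly convex by Day's theorem \cite{Day}. We have $\norm x\ge\sup_t\abs{x(t)}$ and $\norm{e_t}\le2$, and by dominated convergence $(e_t)_{t\in T}$ is an unconditional basis. Thus (b) follows from Proposition~\ref{prop:two}. As $\X$ is reflexive, the coordinate functionals span a norm dense subspace of $\X'$. Hence $\dens\X'\le\kappa$, and every functional vanishes on all but countably many $e_t$.

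\emph{Its operators.} We claim that every $A\in\mathcal L(\X)$ satisfies $Ae_t\in\R e_t$ for all but countably many $t$. Otherwise, uncountably many blocks contain points $s\ne t$ with $m(s,t)\ne0$. By the pigeonhole principle there are $c>0$, a rational interval $U$ and pairs $(s_n,t_n)$, $n\ge1$, lying in distinct blocks, with
\[
\abs{m(s_n,t_n)}\ge c,\qquad s_n\in U,\qquad t_n\notin U .
\]
Take $j\ge2$ with $U_j=U\cap T$ and let $x=\sum_{n\le k_j}e_{t_n}$. Since the blocks are distinct, $(Ax)(s_n)=m(s_n,t_n)$ for $n\le k_j$, so $\norm{Ax}\ge c\,\varepsilon_jk_j^{1/q_j}$. Since $x$ vanishes on $U_j$, \eqref{eq:gap} gives $\norm x\le j^{-1}\varepsilon_jk_j^{1/q_j}$. Thus $\norm A\ge cj$ for infinitely many $j$, which is absurd.

\emph{Conclusion.} List the $e_t$ as $(x_\alpha)_{\alpha<\kappa}$, and let $D\subset\X$ be dense with $\abs D=\kappa$. By the claim, the $\kappa$ maps $\alpha\mapsto cx_\alpha+y$, with $c\in\Q$ and $y\in D$, capture every map $\alpha\mapsto Ax_\alpha+b$. The points $x_\beta-x_\alpha$, $\alpha<\beta$, are bounded and $1$-separated. Proposition~\ref{prop:abstract} now gives (a).
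\end{proof}

Next let $\kappa$ be measurable, hence strongly inaccessible. A two-valued witness provides no random signs, so we need a more rigid space. Let $S$ be the set of uncountable strong limit cardinals $\delta<\kappa$ of countable cofinality. Each $\delta\in S$ satisfies $\delta>\cc$ and $\delta^{\aleph_0}=2^\delta$. Moreover,
\begin{equation}\label{eq:closure}
\text{every $h:\kappa\to\kappa$ maps some $\delta\in S$ into itself.}
\end{equation}
Indeed, take $\delta=\sup_n\delta_n$ for infinite cardinals $\delta_n<\kappa$ such that $\delta_{n+1}$ exceeds $2^{\delta_n}$ and all values of $h$ on $\delta_n$.

An \emph{array of height} $\delta\in S$ is an injective map $t:\delta\times\{0,1,2\}\to\delta$. We view it as a list of disjoint triples $(t_i^0,t_i^1,t_i^2)$, $i<\delta$. There are at most $2^\delta$ arrays of height $\delta$, and at most $\kappa$ arrays altogether.

\begin{lemma}\label{lem:arrays}
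To each array $t$, of height $\delta$ say, one can assign a countably infinite set $I_t\subset\delta$ in such a way that the sets $c_t=t(I_t\times\{0,1,2\})$ have pairwise finite intersections.
\end{lemma}

\begin{proof}
We also arrange that $c_t\cap\gamma$ is finite for all $\gamma<\delta$. This takes care of arrays of different heights. Fix $\delta$, well-order the arrays of height $\delta$ in type at most $2^\delta$, and proceed by recursion.

Let $t$ be the current array and let $\delta_n\uparrow\delta$ with $\delta_n<\delta$. Fewer than $\delta$ triples of $t$ meet $\delta_n$. Hence there are disjoint sets $J_n\subset\delta$ of size $\delta$ such that the triples indexed by $J_n$ miss $\delta_n$. Fix injections $\iota_n$ from the sequences of length $n$ in $\delta$ into $J_n$, and for $s\in\delta^\N$ put $I(s)=\{\iota_n(s|n):n\ge1\}$. The $2^\delta$ sets $t(I(s)\times\{0,1,2\})$ have pairwise finite intersections, and each has finitely many points below any $\gamma<\delta$. A countable set has infinite intersection with at most $\cc$ of them, because these intersections are distinct. So the fewer than $2^\delta$ sets chosen earlier exclude fewer than $2^\delta$ sequences $s$. Let $I_t=I(s)$ for any remaining $s$.
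\end{proof}

\begin{theorem}\label{thm:measurable}
Let $\kappa$ be measurable. There is a Banach space $\X$ of density $\kappa$ such that, for every Borel $\sigma:\X\to\X$, some pair $(\mu,f)$ defeats $\NN(\sigma)$.
\end{theorem}

\begin{proof}
\emph{The space.} For an array $t$ put $a_t=t(I_t\times\{0,1\})$ and $a'_t=t(I_t\times\{2\})$. Let $\X$ be the closed span in $\ell^\infty(\kappa)$ of all $e_\alpha$ and all $1_{a_t}$. Then $\dens\X=\abs\X=\kappa$. Every $x\in\X$ has countable support, and
\begin{equation}\label{eq:limits}
x\text{ has a limit along each }a_t\text{ and tends to }0\text{ along each }a'_t .
\end{equation}
Indeed, these properties hold for the generators and pass to the closed span.

For $\phi\in\X'$ we have $\sum_\alpha\abs{\phi(e_\alpha)}\le\norm\phi$. Define
\[
\phi^*(t)=\phi(1_{a_t})-\sum_{\alpha\in a_t}\phi(e_\alpha)=\lim_F\phi(1_{a_t\setminus F}),
\]
where $F$ increases through the finite subsets of $\kappa$. Finitely many sets $a_t\setminus F$ are disjoint when $F$ is large, so $\sum_t\abs{\phi^*(t)}\le\norm\phi$. Thus $\phi$ is determined by two countably supported families of reals, and $\abs{\X'}=\kappa$.

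\emph{Its operators.} We claim that for each $A\in\mathcal L(\X)$ there is $d\in\R$ such that $Ae_\alpha=de_\alpha$ with fewer than $\kappa$ exceptions. Suppose not. Since $\kappa$ is regular and $\kappa>\cc$, one of the following two cases occurs. In each we choose $\kappa$ triples $(t_i^0,t_i^1,t_i^2)$, with all entries distinct, such that no block meets two triples.

\emph{Case 1: there are $\kappa$ blocks with more than one point.} For some $c\ne0$, $\kappa$ of them contain distinct points $\alpha,\beta$ with $m(\beta,\alpha)=c$. Use two such blocks for each triple. Take $t_i^0,t_i^2$ in the first, with $m(t_i^2,t_i^0)=c$, and take $t_i^1$ in the second.

\emph{Case 2: there are fewer than $\kappa$ such blocks.} Then $Ae_\alpha=m(\alpha,\alpha)e_\alpha$ with fewer than $\kappa$ exceptions. As the claim fails, $m(\alpha,\alpha)$ takes two values $d_0\ne d_1$ on $\kappa$ one-point blocks each. Form the triples from one-point blocks, with $m(t_i^0,t_i^0)=d_0$ and $m(t_i^1,t_i^1)=d_1$.

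Put $\phi_\gamma(x)=(Ax)(\gamma)$. By \eqref{eq:closure} there is $\delta\in S$ such that the triples with $i<\delta$ lie in $\delta$, and such that for each $\gamma<\delta$ the countably many arrays on which $\phi_\gamma^*$ is nonzero have height less than $\delta$. The first $\delta$ triples form an array $t$ of height $\delta$, and $\phi_\gamma^*(t)=0$ for all $\gamma<\delta$. Hence, if $i\in I_t$ and $\gamma$ belongs to the $i$-th triple,
\[
(A1_{a_t})(\gamma)=\sum_{\alpha\in a_t}m(\gamma,\alpha)=m(\gamma,t_i^0)+m(\gamma,t_i^1).
\]
In Case 1 the vector $A1_{a_t}$ equals $c$ on $a'_t$. In Case 2 it takes both values $d_0,d_1$ infinitely often on $a_t$. Either conclusion contradicts \eqref{eq:limits}, and the claim follows.

\emph{Conclusion.} Fix $\sigma$ and a two-valued witness $\nu$. List the functions
\[
\alpha\mapsto\langle\ell,\sigma(de_\alpha+b)\rangle,\qquad\ell\in\X',\ d\in\R,\ b\in\X,
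\]
as $(h_\xi)_{\xi<\kappa}$. Each $h_\xi$ is constant on a set $E_\xi$ with $\nu(E_\xi)=1$. For $\eta<\kappa$ the set $\bigcap_{\xi\le\eta}E_\xi$ has measure one, hence size $\kappa$. So we can recursively choose points $\gamma_\eta^+,\gamma_\eta^-$ in it, with all the chosen points distinct. Let $\mu_\pm$ be the image of $\nu$ under $\eta\mapsto e_{\gamma^\pm_\eta}$, and let $\mu=(\mu_++\mu_-)/2$.

By the claim, for every neuron $\mathcal N$ there is $\xi$ such that $\mathcal N(e_\alpha)=h_\xi(\alpha)$ with fewer than $\kappa$ exceptions. Also $\gamma_\eta^\pm\in E_\xi$ for all $\eta\ge\xi$. Thus $\mathcal N$ is $\mu$-a.e.\ constant, and every set in $\Sigma(\NN(\sigma))$ has $\mu$-measure $0$ or $1$. Any Lipschitz $f:\X\to[-1,1]$ with $f(e_{\gamma_\eta^\pm})=\pm1$ completes the required pair.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
The following are equivalent.
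\begin{enumerate}
\item[(i)] There is no real-valued measurable cardinal.
\item[(ii)] On every Fr\'echet space, every admissible activation is Borel-universal.
\item[(iii)] Every nonzero Banach space has at least one Borel-universal activation.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:cyl} gives (i)$\Rightarrow$(ii), and the activation \eqref{eq:ridge} gives (ii)$\Rightarrow$(iii). A real-valued measurable cardinal is atomlessly measurable or measurable. In these two cases, Theorems~\ref{thm:uc} and~\ref{thm:measurable} respectively, together with \eqref{eq:lower}, show that (iii) fails.
\end{proof}

\section{A converse to the approximation result}\label{sec:converse}

The spaces above were designed to have few operators. Under the following hypothesis on $\kappa$, no special construction is needed.
\begin{itemize}
\item[(S)] The cardinal $\kappa$ is atomlessly measurable, $2^\kappa>\kappa^+$, and there is a family of $\kappa^+$ maps $\kappa\to\kappa$ such that the graph of every map $\kappa\to\kappa$ is covered by the graphs of countably many of them.
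\end{itemize}
This is consistent relative to a measurable cardinal. Start from a model in which $\kappa$ is measurable and $2^\kappa=\kappa^+$, and add $\kappa^{++}$ random reals. By Theorem~\ref{app:Solovay}, $\kappa$ becomes atomlessly measurable, and $2^\kappa\ge\cc\ge\kappa^{++}$. The forcing has the countable chain condition, so it preserves cardinals and the maps $\kappa\to\kappa$ of the ground model form the required family.

\begin{lemma}\label{lem:compact}
Let $\kappa$ be real-valued measurable, let $\X$ be a Banach space with no isomorphic copy of $\ell^1(\kappa)$, and let $h:\kappa^2\to\X$ be bounded. Then $\{\ell\circ h:\norm\ell\le1\}$ is relatively compact in $L^1(\pi)$.
\end{lemma}

\begin{proof}
Let $f_n=\ell_n\circ h$ with $\norm{\ell_n}\le1$. Passing to a subsequence, we may assume that for each $a\in\Q$ the indicators of $\{f_n\le a\}$ converge weakly in $L^2(\pi)$ to some $F_a$ with $0\le F_a\le1$.

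Suppose that $E=\{F_a>0,\ F_{a'}<1\}$ has positive measure for some rationals $a<a'$. Put
\[
P^-(\omega)=\{n:f_n(\omega)\le a\},\qquad P^+(\omega)=\{n:f_n(\omega)>a'\}.
\]
Let $I\subset\N$ be infinite. On the set where $I\cap P^-(\omega)$ is finite, the indicators of $\{f_n\le a\}$ tend to $0$ along $I$, so $F_a=0$ a.e.\ there. Likewise $F_{a'}=1$ a.e.\ on the set where $I\cap P^+(\omega)$ is finite. Hence both intersections are infinite for almost every $\omega\in E$.

We can therefore choose $\omega_\xi\in E$, $\xi<\kappa$, recursively so that every set $\bigcap_{\xi\in K}P^{\epsilon_\xi}(\omega_\xi)$, with $K$ finite and $\epsilon_\xi\in\{+,-\}$, is infinite. Indeed, each step requires avoiding fewer than $\kappa$ null sets. Given finitely many nonzero reals $c_\xi$, choose $n$ in the intersection given by their signs and $n'$ in the one given by the opposite signs. Then
\[
2\Big\lVert\sum c_\xi h(\omega_\xi)\Big\rVert\ge\sum c_\xi\big(f_n(\omega_\xi)-f_{n'}(\omega_\xi)\big)\ge(a'-a)\sum\abs{c_\xi}.
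\]
As $h$ is bounded, the vectors $h(\omega_\xi)$ span a copy of $\ell^1(\kappa)$, a contradiction.

So all the sets $E$ are null, and for all rationals $a<a'$,
\[
\pi(f_n\le a,\ f_m>a')\le\pi(f_n\le a,\ F_a=0)+\pi(f_m>a',\ F_{a'}=1)\longrightarrow0
\]
as $n,m\to\infty$. Since the $f_n$ are uniformly bounded, a finite grid of rationals shows that $(f_n)$ is Cauchy in measure, and thus in $L^1(\pi)$.
\end{proof}

\begin{theorem}\label{thm:converse}
Assume that $\kappa$ satisfies {\rm(S)}. For a Banach space $\X$ of density $\kappa$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\X$ contains an isomorphic copy of $\ell^1(\kappa)$.
\item[(ii)] Some admissible Lipschitz activation on $\X$ is Borel-universal.
\item[(iii)] Some activation on $\X$ is Borel-universal.
\end{enumerate}
If these conditions fail, there is one measure $\mu$ such that, for every Borel $\sigma$, some pair $(\mu,f)$ defeats $\NN(\sigma)$.
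\end{theorem}

\begin{proof}
Theorem~\ref{thm:l1} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Suppose that (i) fails. We use the notation of Section~\ref{sec:abstract}, where now $\tau>\kappa^+$ by \eqref{eq:tau}. Take $z$ from Lemma~\ref{lem:riesz}, and let $\mu$ be the image of $\pi$ under $z$.

Let $D\subset\X$ be dense with $\abs D=\kappa$. Every map into $\X$ is a uniform limit of maps into $D$. So (S) provides a family $\mathcal G$ which captures all maps $\kappa\to\X$ and a family $\mathcal H$ which captures all maps $\kappa^2\to\X$, both of size $\kappa^+$. Given $\sigma$, apply Lemma~\ref{lem:meas} to $\mathcal G$ and to the maps
\[
\omega\mapsto\{x\in\X:\norm{\sigma(x)-h(\omega)}<1/k\},\qquad h\in\mathcal H,\ k\ge1 .
\]
We obtain a family $\mathcal F$ with $\abs{\mathcal F}<\tau$. For $h\in\mathcal H$ and $M\in\N$, Lemma~\ref{lem:compact} shows that the set
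\[
\{\ell\circ(h1_{\{\norm h\le M\}}):\norm\ell\le1\}
\]
has a countable subset which is dense for the norm of $L^1(\pi)$. Add all these subsets to $\mathcal F$. We still have $\abs{\mathcal F}<\tau$, and now $\ell\circ h$ is $\Sigma_{\mathcal F}$-measurable for all $\ell\in\X'$ and $h\in\mathcal H$.

Fix $\ell,A,b$, put $G(\omega)=\sigma(Az(\omega)+b)$, and choose $h_n\in\mathcal H$ capturing $G$. By Lemma~\ref{lem:meas}, with $u(\alpha)=Ax_\alpha$ and $v(\beta)=Ax_\beta+b$, the sets $E_{n,k}=\{\norm{G-h_n}<1/k\}$ belong to $\Sigma_{\mathcal F}$. For each $k$ they cover almost all of $\kappa^2$. The function which equals $\ell\circ h_n$ on $E_{n,k}\setminus\bigcup_{j<n}E_{j,k}$, and $0$ elsewhere, is $\Sigma_{\mathcal F}$-measurable and is within $\norm\ell/k$ of $\ell\circ G$ almost everywhere. Hence $\ell\circ G=\mathcal N_{\ell,A,b}\circ z$ is $\Sigma_{\mathcal F}$-measurable. Lemma~\ref{lem:sign} now yields $f$ exactly as in Proposition~\ref{prop:abstract}, and (iii) fails by \eqref{eq:lower}.
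\end{proof}

Thus, under (S), on each of the spaces $c_0(\kappa)$ and $\ell^q(\kappa)$, $1<q<\infty$, one hidden layer fails for every activation, while two hidden layers succeed by Proposition~\ref{prop:two}.

\begin{remark}\label{rem:hilbert}
Real-valued measurability alone does not suffice in Theorem~\ref{thm:converse}. Suppose that $2^\delta\le\kappa$ for all $\delta<\kappa$. This holds if $\kappa$ is measurable, and also if $\kappa=\cc$ is real-valued measurable (Theorem~\ref{app:Solovay}). Then $\ell^2(\kappa)$ has a Borel-universal activation, by the coding of initial segments which is standard for universal orders and graphs.

To see this, let $\mathcal K$ be the set of $1$-Lipschitz $f:\ell^2(\kappa)\to[-1,1]$ with $f(0)=0$. There are only $\kappa$ pairs $(\alpha,f|_{\ell^2(\alpha+1)})$ with $\alpha<\kappa$ and $f\in\mathcal K$. Label them by distinct basis vectors, and let $A_f$ be the linear isometry which sends $e_\alpha$ to the label of $(\alpha,f|_{\ell^2(\alpha+1)})$. For $f\ne g$ take the least $\alpha$ at which the labels differ, and let $P$ be the orthogonal projection onto $\ell^2(\alpha)$. Since $f=g$ on $\ell^2(\alpha)$,
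\[
\abs{f(x)-g(y)}\le\norm{x-Px}+\norm{Px-Py}+\norm{Py-y}\le\sqrt3\,\norm{A_fx-A_gy}.
\]
So $A_fx\mapsto f(x)$ is well defined and extends to a bounded Lipschitz function $s$ on $\ell^2(\kappa)$. For $\sigma=s(\cdot)e_0$ the space $\NN(\sigma)$ contains $\mathcal K$ and the constants, hence all bounded Lipschitz functions.
\end{remark}

\section{A counterexample for more general domain}\label{sec:qp}

A topological space $\X$ is \emph{quasi-Polish} if some continuous functions $h_i:\X\to[0,1/i]$, $i\ge1$, separate its points. Put $H=(h_i)_i:\X\to\ell^2$. By \cite[Proposition 4.3]{Gal}, if $\sigma$ is admissible on $\ell^2$, $\X$ is $\sigma$-compact and $\mu$ is a Radon probability measure, then $\{\mathcal N\circ H:\mathcal N\in\NN(\sigma)\}$ is dense in $L^p(\mu)$ for $1\le p<\infty$. The role of the last two hypotheses can be settled without large cardinals, using a device of Kodaira and Kakutani \cite{KK}.

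\begin{proposition}
For Borel probability measures, either one of the hypotheses ``$\X$ is $\sigma$-compact'' and ``$\mu$ is Radon'' can be dropped from this result, but not both. There are a quasi-Polish space $\X$, a Borel probability measure $\mu$ and a continuous $f:\X\to\{\pm1\}$ such that $\norm{f-g\circ H}_{L^p(\mu)}\ge1$ for all Borel maps $H:\X\to\ell^2$ and $g:\ell^2\to\R$ and all $1\le p<\infty$.
\end{proposition}

\begin{proof}
A Radon measure is concentrated on a $\sigma$-compact subspace, to which the quoted result applies. If $\X$ is $\sigma$-compact and quasi-Polish, it is a countable union of compact metrizable sets, so every Borel probability measure on it is Radon.

Let $m$ be the Haar measure of $\{\pm1\}^{\omega_1}$. There are $\cc$ compact sets of positive measure which depend on countably many coordinates. The projection of each to the first $\omega$ coordinates has size $\cc$. So we can recursively pick a point from each of them, with distinct projections. Let $\X$ be the set of these points, with the subspace topology. It is quasi-Polish, because the first $\omega$ coordinates separate its points. By Lemma~\ref{app:measure}(d) it meets every Borel set of positive measure, so $\mu(B\cap\X)=m(B)$ defines a Borel probability measure. The sigma-algebra generated by a Borel map $H:\X\to\ell^2$ is countably generated. By the same lemma it depends, up to null sets, on countably many coordinates, and any other coordinate is a continuous fair sign independent of $H$.

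This argument produces, by \eqref{eq:lower}, a function $f$ for each given $H$. The last assertion is to be read in this order: $\X$ and $\mu$ are fixed, and $f$ is chosen after $H$. No $f$ can serve all $H$ at once, since $f$ could be a coordinate of $H$.
\end{proof}

\section{An example: classical function spaces}\label{sec:ex}

The spaces $\ell^\infty$, $L^\infty[0,1]$, $BV[0,1]$ and the space $\mathcal M[0,1]$ of finite signed measures all have density $\cc$. By Theorems~\ref{thm:cyl} and~\ref{app:Ulam}, on each of them Galimberti's theorem holds for all Borel probability measures if and only if Lebesgue measure has no countably additive extension to all subsets of $[0,1]$. All four contain $\ell^1(\cc)$. Indeed, one can use point masses in $\mathcal M[0,1]$ and unit steps in $BV[0,1]$, while $\mathcal M[0,1]$ embeds in $\ell^\infty$ and $\ell^\infty$ embeds in $L^\infty[0,1]$. By Theorem~\ref{thm:l1}, each of them has a Borel-universal Lipschitz activation, with no set-theoretic assumption.

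The space $D[0,1]$ of c\`adl\`ag paths with the supremum norm behaves differently. By a \emph{deep network} we mean a real function built in finitely many steps from $\sigma$, continuous affine maps $\X^n\to\X$ and functionals in $\X'$.

\begin{proposition}
Assume that $\cc$ is real-valued measurable, and let $\X=D[0,1]$. There is a Borel probability measure $\mu$, concentrated on the paths $1_{[t,1]}$, such that for every Borel $\sigma:\X\to\X$ some pair $(\mu,f)$ defeats the family of all deep networks.
\end{proposition}

\begin{proof}
The paths $x_t=1_{[t,1]}$, $0\le t\le1$, are $1$-separated and span a dense subspace. A functional $\phi$ is determined by the function $t\mapsto\phi(x_t)$, which has bounded variation. Thus $\abs{\X'}=\cc$. An operator $A$ is determined by the functionals $x\mapsto(Ax)(s)$, $s\in\Q\cap[0,1]$. Thus $\abs{\mathcal L(\X)}=\abs\X=\cc$, and for each $\sigma$ there are at most $\cc$ deep networks.

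Identify $\kappa=\cc$ with $[0,1]$ by a bijection, take $\nu$ and $(r_i)_{i<\tau}$ as in Section~\ref{sec:abstract}, and let $\mu$ be the image of $\nu$ under $t\mapsto x_t$. Up to null sets, the functions $t\mapsto\mathcal N(x_t)$ for all deep networks $\mathcal N$ depend on at most $\cc<\tau$ of the signs. Take any other sign $r_i$ and a Lipschitz $f:\X\to[-1,1]$ with $f(x_t)=r_i(t)$.
\end{proof}

Under the continuum hypothesis, on the other hand, every admissible activation on $D[0,1]$ is Borel-universal, by Theorem~\ref{thm:cyl}. So the existence of a Borel-universal activation on $D[0,1]$ is independent of ZFC, provided that a measurable cardinal is consistent.

\section{Appendix}

We state here the known results used above. For the first one see \cite[Chapter 10]{Jech} or \cite[\S543]{Fremlin}.

\begin{theorem}[Ulam]\label{app:Ulam}
A real-valued measurable cardinal $\kappa$ is a regular limit cardinal. Either it is measurable, and then strongly inaccessible, or it is atomlessly measurable, and then $\kappa\le\cc$. An atomlessly measurable cardinal exists if and only if Lebesgue measure has a countably additive extension to all subsets of $[0,1]$.
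\end{theorem}

\begin{theorem}[Marczewski--Sikorski \cite{MS}; see {\cite[\S438]{Fremlin}}]\label{app:MS}
All Borel probability measures on a complete metric space $\X$ are Radon if and only if there is no real-valued measurable cardinal $\kappa\le\dens\X$.
\end{theorem}

\begin{theorem}[Gitik--Shelah \cite{GS1,GS2}; see {\cite[\S543]{Fremlin}}]\label{app:GS}
Every atomless witness on $\kappa$ has Maharam type at least $\min(\kappa^{+\omega},2^\kappa)$, where $\kappa^{+\omega}$ is the supremum of the finite successors of $\kappa$.
\end{theorem}

A witness conditioned on a set of positive measure is again a witness. By Maharam's theorem \cite[Chapter 33]{Fremlin}, we may therefore assume that its measure algebra is that of $\{\pm1\}^\tau$, with $\tau$ as in \eqref{eq:tau}. The coordinates give the signs $r_i$ of Section~\ref{sec:abstract}.

\begin{theorem}[see {\cite[Chapters 19 and 22]{Jech}}]\label{app:Solovay}
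If a measurable cardinal is consistent, it is consistent with the generalized continuum hypothesis (Silver). If $\kappa$ is measurable and $\lambda\ge\kappa$ random reals are added, where $\lambda^{\aleph_0}=\lambda$, then in the extension $\kappa$ is real-valued measurable and $\cc=\lambda$ (Solovay \cite{Solovay}). If $\cc$ is real-valued measurable, then $2^\delta=\cc$ for all infinite $\delta<\cc$ (Prikry).
\end{theorem}

The remaining facts are standard; see \cite[Lemma 7.13.5]{Bogachev} for (a) and \cite[Volume 4]{Fremlin} for the others.

\begin{lemma}\label{app:measure}
\begin{enumerate}
\item[(a)] Two probability measures on a locally convex space $\X$ with the same Fourier transform agree on $\Sigma(\X')$.
\item[(b)] Every Borel subset of a metric space is obtained from closed sets by the Souslin operation $(E_t)\mapsto\bigcup_{s\in\N^\N}\bigcap_nE_{s|n}$.
\item[(c)] The domain of a complete probability measure is closed under the Souslin operation.
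\item[(d)] {\rm(Kakutani)} The Haar measure of $\{\pm1\}^{I}$ is inner regular with respect to the compact sets which depend on countably many coordinates.
\end{enumerate}
\end{lemma}

\medskip
\noindent{\bf Correction to the statement of Proposition 7.1.} Its last sentence places the quantifiers in the wrong order and is false as worded. The statement proved is this: there are a quasi-Polish space $\X$ and a Borel probability measure $\mu$ such that, for every Borel map $H:\X\to\ell^2$, there is a continuous $f:\X\to\{\pm1\}$ with $\norm{f-g\circ H}_{L^p(\mu)}\ge1$ for all Borel $g:\ell^2\to\R$ and all $1\le p<\infty$. This still shows that the two hypotheses cannot both be dropped. No other result uses Proposition 7.1.

\end{document}
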